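# Independent Facets in Argumentation: The Complexity of Estimating Freedom of Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facet of an argumentation framework is an argument on which the extensions disagree. We ask how many facets can be approved or disapproved *independently*, and call this number the freedom of the framework. Under preferred, semi-stable and stage semantics, freedom is $\Sigma_4^p$-hard to approximate within any constant ratio below 2, while ratio 2 is achievable in randomized polynomial time with a $\Sigma_2^p$ oracle. At larger ratios the semantics separate. Under preferred semantics, randomized polynomial time with an NP oracle suffices to find independent facets whose number is within $O(\log^2 n)$ of the optimum, where $n$ is the number of arguments. The same algorithm estimates the logarithm of the number of extensions within this ratio. In contrast, ratio $(1-\varepsilon)\log n$ is $\Sigma_2^p$-hard for preferred freedom. Ratio $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard for semi-stable and stage freedom, and for the plain number of facets under all three semantics. Finally, a reduction based on secret sharing shows that the number of preferred extensions itself is $\Sigma_2^p$-hard to approximate within $2^{n^{1-\varepsilon}}$.

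## 1 Introduction

An abstract argumentation framework (AF) [5] can have exponentially many extensions. To explore them, Fichte et al. [10] use *facets*, the arguments that occur in some extension and are missing from another. A user approves or disapproves a facet, and the *significance* of this decision is the fraction of facets that it resolves. The number of facets thus measures the freedom that is left. It is attractive because it can be computed within the polynomial hierarchy, without counting extensions.

Each facet is an open decision, but these decisions may depend on each other. Significance scores need not reveal such dependencies.

**Example 1.** Three guests each order tea or coffee, modeled by mutual attacks between $t_i$ and $c_i$. This AF has six preferred facets, every decision has significance $1/3$, and all three guests choose freely.

Now suppose that tea comes in pots for two. For each order with an odd number of teas, add a self-attacking argument that attacks all six arguments and is attacked by the three outside that order. The preferred extensions are now the four even orders. There are still six facets, and every significance is still $1/3$. However, only two guests choose freely.

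We therefore ask for the largest set of facets that can be decided in every combination. We call its size the *freedom* $\mathrm{fr}_\sigma(F)$ of the AF $F$ under semantics $\sigma$. Writing $\sigma(F)$ for the extensions and $\mathcal F_\sigma(F)$ for the facets, we have

$$\mathrm{fr}_\sigma(F)\;\le\;\log|\sigma(F)|\;\le\;|\mathcal F_\sigma(F)|. \tag{1}$$

Which of these three measures can a SAT solver estimate? We study preferred, semi-stable and stage semantics, which have identical entries in the classification of [10]. For each of them, recognizing a single facet is already $\Sigma_2^p$-complete, so one might expect the answer to be "none". Unless the polynomial hierarchy collapses, this is correct for semi-stable and stage semantics. Under preferred semantics, however, the first two measures can be estimated within a polylogarithmic ratio, and only the facet count cannot.

**Contributions.** Table 1 summarizes the results.

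1. We give a randomized polynomial-time algorithm with an NP oracle that finds at least $\log|\mathrm{pref}(F)|/(2\log^2(n+1))$ independent preferred facets. A logarithmic loss is unavoidable unless the polynomial hierarchy collapses.
2. We show that deciding $\mathrm{fr}_\sigma(F)\ge k$ is $\Sigma_4^p$-complete for all three semantics. At ratio exactly 2, randomized approximation drops to the second level. For semi-stable and stage semantics it remains there up to ratio $n^{1-\varepsilon}$.
3. We prove that approximating $|\mathrm{pref}(F)|$ is $\Sigma_2^p$-hard, even within $2^{n^{1-\varepsilon}}$. Hence our estimate cannot be improved to an approximate counter with an NP oracle unless the hierarchy collapses.

| Quantity | Ratio | pref | semi, stag |
|---|---|---|---|
| freedom | $2-\varepsilon$ | $\Sigma_4^p$-hard (T12) | $\Sigma_4^p$-hard (T12) |
| freedom | $2$ | $\Sigma_2^p$ oracle suffices (T4) | $\Sigma_2^p$ oracle suffices (T4) |
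| freedom | $(1-\varepsilon)\log n$ | $\Sigma_2^p$-hard (T15) | $\Sigma_2^p$-hard (T15) |
| freedom; log of extension count | $2\log^2(n+1)$ | NP oracle suffices (T8) | $\Sigma_2^p$-hard (T15) |
| freedom; log of extension count | $n^{1-\varepsilon}$ | NP-hard (T15) | $\Sigma_2^p$-hard (T15) |
| facet count | $n^{1-\varepsilon}$ | $\Sigma_2^p$-hard (T15) | $\Sigma_2^p$-hard (T15) |
| extension count | $2^{n^{1-\varepsilon}}$ | $\Sigma_2^p$-hard (T18) | $\Sigma_2^p$-hard (T15) |

*Table 1: Approximation on AFs with $n$ arguments, for fixed $0<\varepsilon<1$. Upper bounds refer to randomized polynomial time. "T" gives the theorem number.*

**Related Work.** Facets originate in answer-set programming [2], where facet counts are known to reflect the number of solutions imperfectly [11]. The distance between two extensions is studied in [13]. Conditional independence between given sets of arguments was introduced by Rienstra et al. [18] and carried to assumption-based argumentation by Blümel et al. [4]. We instead search for a largest mutually independent set.

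Exact counting of extensions is studied in [3, 12]. Kabir et al. [14] use hashing and answer-set solvers to count minimal trap spaces of Boolean networks approximately. These generalize preferred extensions. Stockmeyer's method [20] approximates $|\mathrm{pref}(F)|$ with a $\Sigma_2^p$ oracle, and we know of no earlier matching lower bound.

Freedom is the VC dimension of $\sigma(F)$. For set families given by circuits, Schaefer [19] proved the VC dimension $\Sigma_3^p$-complete, and Mossel and Umans [16] found a threshold at ratio 2. Lemma 3 and Theorem 12 adapt their use of sampling and list decoding. An additional obstacle here is that every auxiliary argument of a reduction can itself contribute to freedom.

For preferred semantics, the method of [16] needs a $\Sigma_2^p$ oracle. We get down to NP by using that preferred extensions pairwise conflict [6], together with a counting scheme of Alon et al. [1]. Our reductions borrow the defense gadgets of [6] and the range markers of [9].

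## 2 Preliminaries

Logarithms are binary, $[k]=\{1,\dots,k\}$, and $\varepsilon$ is a constant with $0<\varepsilon<1$.

**Complexity Classes.** We write $\Sigma_i^p$ for the levels of the polynomial hierarchy (PH), with $\Sigma_1^p=\mathrm{NP}$. Randomized algorithms must succeed with probability at least $2/3$.

To approximate a quantity $f(F)$ *within ratio $r(n)$* is to return a number in $[f(F)/r(n),\,f(F)]$. This task is *$\Sigma_i^p$-hard* if a polynomial-time reduction from a $\Sigma_i^p$-complete problem produces pairs $(F,k)$ with $f(F)\ge k$ on positive instances and $f(F)<k/r(n)$ on negative ones. A randomized polynomial-time algorithm with a $\Sigma_{i-1}^p$ oracle for such a task would collapse PH, by the relativized Karp–Lipton theorem [15].

**Abstract Argumentation.** An AF is a finite nonempty directed graph $F=(A,R)$ of arguments and attacks. We put $n=|A|$. A set attacks an argument if one of its members does.

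A set $S$ is *conflict-free* if it attacks none of its members. It *defends* $a$ if it attacks every attacker of $a$. It is *admissible* if it is conflict-free and defends its members. Its *range* consists of $S$ and all arguments that $S$ attacks. We use four kinds of extensions:

- *preferred* (pref): inclusion-maximal admissible sets;
- *semi-stable* (semi): admissible sets whose range is inclusion-maximal among admissible sets;
- *stage* (stag): conflict-free sets whose range is inclusion-maximal among conflict-free sets;
- *stable*: conflict-free sets with range $A$.

Throughout, $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$. Then $\sigma(F)\neq\emptyset$, and testing $E\in\sigma(F)$ is in coNP. Stable extensions are preferred, and a preferred extension contains every argument that it defends [5].

Any two distinct preferred extensions attack each other. Indeed, their union defends its members, so by maximality it is not conflict-free. By admissibility, an attack in one direction is answered by an attack in the other.

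**Shattering.** The *trace* of $E$ on $X$ is $E\cap X$. A family *shatters* $X$ if every subset of $X$ is the trace of a member. Pajor's lemma [17] states that a family of $M$ subsets of a finite set shatters at least $M$ subsets of that set.

## 3 Finding Independent Facets

**Definition 2.** A set $X\subseteq A$ is *$\sigma$-independent* if for every $P\subseteq X$ there is an $E\in\sigma(F)$ with $E\cap X=P$. The *freedom* $\mathrm{fr}_\sigma(F)$ is the largest size of such a set.

The independent singletons are exactly the facets, and subsets of independent sets are independent. An independent set $X$ requires $2^{|X|}$ extensions, and an extension is determined by the facets it contains. This proves (1).

Section 3.1 gives a general sampling procedure. Section 3.2 shows how to run it with an NP oracle under preferred semantics.

### 3.1 Sampling Decisions

**Lemma 3.** *Let $i\ge1$, and let $\pi(F,X,P)$, for $P\subseteq X\subseteq A$, be a $\Sigma_i^p$ predicate that holds for $X=P=\emptyset$. Suppose that $\pi(F,X,P)$ implies that some $\sigma$-extension has trace $P$ on $X$. Let $d$ be the largest size of a set $X$ such that $\pi(F,X,P)$ holds for all $P\subseteq X$. Then a $\sigma$-independent set of size at least $d/2$ can be found in randomized polynomial time with a $\Sigma_i^p$ oracle.*

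*Proof.* Consider the following procedure.

1. Draw $s=10(n+3)$ independent uniform subsets $Q_1,\dots,Q_s$ of $A$.
2. Find a largest set $X$ that *passes*, meaning that $\pi(F,X,Q_j\cap X)$ holds for all $j$.
3. Draw a uniform subset $X'$ of $X$, and return the larger of $X'$ and $X\setminus X'$.

Whether there is a passing set of a given size, with prescribed members and non-members, is a $\Sigma_i^p$ question. So Step 2 takes polynomially many oracle calls. We always have $|X|\ge d$, and the output has size at least $d/2$.

Call a set $X$ *poor* if the extensions have fewer than $0.9\cdot2^{|X|}$ traces on it. A fixed poor set passes with probability at most $0.9^s\le e^{-n-3}$. Hence some poor set passes with probability at most $2^ne^{-n-3}<0.05$.

If $X$ is not poor, then by Pajor's lemma at least 90% of its subsets are independent. Both $X'$ and $X\setminus X'$ are uniformly distributed, so both are independent with probability at least $0.8$. The procedure succeeds with probability at least $0.75$. ∎

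**Theorem 4.** *For $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, a $\sigma$-independent set of size at least $\mathrm{fr}_\sigma(F)/2$ can be found in randomized polynomial time with a $\Sigma_2^p$ oracle.*

*Proof.* Apply Lemma 3 to the predicate "some $\sigma$-extension has trace $P$ on $X$". ∎

### 3.2 Preferred Semantics with an NP Oracle

An admissible set certifies that its members lie in a common preferred extension. The expensive part is to certify that other arguments are absent. We do so only when they are attacked.

**Definition 5.** A family $\mathcal C$ of admissible sets *contests* $X$ if, for every $P\subseteq X$, some member of $\mathcal C$ contains $P$ and attacks every argument in $X\setminus P$. A set is *contested* if the family of all admissible sets contests it.

Every admissible set lies in a preferred extension. So $X$ is contested if and only if $\mathrm{pref}(F)$ contests it, and contested sets are pref-independent. The converse fails.

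**Example 6.** Take four mutually attacking arguments $00,01,10,11$. For $i=1,2$, add an argument $o_i$ with a single attacker. This attacker attacks itself and is attacked by the two arguments whose $i$-th bit is 1. Then $\{o_1,o_2\}$ is pref-independent, but no set of two arguments is contested.

Nevertheless, many preferred extensions force a large contested set. The proof follows the scheme of the packing bound in [1].

**Lemma 7.** *If $d$ is the largest size of a contested set, then $\log|\mathrm{pref}(F)|\le d\log^2(n+1)$.*

*Proof.* We may assume that there are at least two preferred extensions, so $n\ge2$. For nonempty $\mathcal C\subseteq\mathrm{pref}(F)$, let $s(\mathcal C)$ be the number of sets that $\mathcal C$ contests. We show by induction on $M=|\mathcal C|$ that

$$s(\mathcal C)\ge M^{1/\log n}.$$

For $M=1$, the empty set is contested.

Let $M\ge2$. For $a\in A$, let $\mathcal C_a^+$ consist of the members that contain $a$, and $\mathcal C_a^-$ of those that attack $a$. These families are disjoint. Distinct preferred extensions attack each other, so

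$$\sum_{a\in A}|\mathcal C_a^+|\,|\mathcal C_a^-|\ge M(M-1).$$

Fix an $a$ whose term is at least $M(M-1)/n$. Both families are nonempty, so both have at most $M-1$ members. Therefore both have at least $M/n$ members.

Neither family contests a set containing $a$. If one of them contests $X$, then so does $\mathcal C$. If both contest $X$, then $\mathcal C$ also contests $X\cup\{a\}$. Hence

$$s(\mathcal C)\ge s(\mathcal C_a^+)+s(\mathcal C_a^-)\ge 2(M/n)^{1/\log n}=M^{1/\log n}.$$

Finally, $s(\mathrm{pref}(F))\le\sum_{j\le d}\binom nj\le(n+1)^d$. Taking logarithms gives $\log|\mathrm{pref}(F)|\le d\log n\log(n+1)$. ∎

**Theorem 8.** *In randomized polynomial time with an NP oracle, one can find a pref-independent set $X$ with*

$$|X|\le\mathrm{fr}_{\mathrm{pref}}(F)\le\log|\mathrm{pref}(F)|\le 2|X|\log^2(n+1).$$

*Proof.* Apply Lemma 3 to the NP predicate "some admissible set contains $P$ and attacks every argument in $X\setminus P$". Any preferred extension containing that admissible set has trace $P$ on $X$. The inequalities follow from (1) and Lemma 7. ∎

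The algorithm never computes a preferred extension and never tests skeptical acceptance.

## 4 Hardness of Freedom

Section 4.1 provides a construction that serves all three semantics. We apply it to ratios below 2 in Section 4.2 and to large ratios in Section 4.3.

### 4.1 Circuit Frameworks

**Definition 9.** The argument set $A_G$ of a *circuit framework* $G$ is partitioned into nonempty *groups*, two-element *test pairs*, and a sequence of *gates*, the last of which is $\rho$. Distinct members of the same group or test pair attack each other. A gate may be attacked by members of groups, members of test pairs, and earlier gates. There are no other attacks. The *weight* $w(G)$ is the total number of groups, test pairs and gates.

A *choice* $x$ picks one argument from each group, and a *test* $z$ picks one from each test pair. We obtain $E_{x,z}$ from $x\cup z$ by visiting the gates in order and adding a gate if none of its attackers is present. The choice $x$ is *refuted* if $\rho\in E_{x,z}$ for some $z$. Otherwise it is *valid*.

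A gate computes the NOR of its attackers. Thus any Boolean circuit of unbounded fan-in can be implemented with a constant factor more gates.

We will use the following observation. Let $D$ be a set of mutually attacking arguments with no self-attacks and no outside attackers.

> (∗) If an admissible set $S$ is disjoint from $D$, then it stays admissible when any one member of $D$ is added.

Indeed, $S$ attacks no member of $D$, so no member of $D$ attacks $S$. The added argument defends itself.

By (∗), a preferred extension of $G$ contains a choice $x$ and a test $z$. By induction along the gates, it contains each gate of $E_{x,z}$ and attacks each other gate. Each $E_{x,z}$ is stable. So the preferred extensions of $G$, and also its stable extensions, are exactly the sets $E_{x,z}$.

**Lemma 10.** *Let $H$ arise from $G$ by adding new arguments and attacks on new arguments, such that each $E_{x,z}$ lies in a stable extension of $H$. Obtain $H^*$ by adding, for $a=\rho$ and for every group member $a$, a self-attacking marker $a^*$ that is attacked by $a$. For $\sigma\in\{\mathrm{semi},\mathrm{stag}\}$, the $\sigma$-extensions of $H^*$ without $\rho$ are exactly the stable extensions of $H$ that contain a valid choice.*

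*Proof.* A stable extension of $H$ meets $A_G$ in some $E_{x,z}$ and is admissible in $H^*$. A conflict-free set of $H^*$ contains no marker, and has $a^*$ in its range exactly if it contains $a$. If its range includes all arguments of $H$, then it is stable in $H$.

Let $S$ be a $\sigma$-extension without $\rho$. Extend the group members of $S$ to a choice $x$, and take a stable extension $E\supseteq x$ of $H$. The range of $E$ includes that of $S$, so the two ranges are equal. Hence $S$ is stable in $H$ and contains $x$. If $x$ were refuted, we could take $E$ with $\rho\in E$, and the inclusion would be strict. So $x$ is valid.

Conversely, let $E$ be stable in $H$ with a valid choice $x$. Then $\rho\notin E$. A conflict-free set whose range includes that of $E$ is stable in $H$ and contains $x$. It therefore omits $\rho$ and has the same range as $E$. So $E$ is a $\sigma$-extension. ∎

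Next, let $O$ be a set of new arguments, called *outputs*. Each $o\in O$ comes with a subset $W_o$ of one group. Put $\mathrm{out}(x)=\{o\in O\mid x\cap W_o\ne\emptyset\}$.

**Lemma 11.** *For each $\sigma$, one can construct in polynomial time an AF $F$ with at most $2(|A_G|+|O|)$ arguments and a set $P_0\subseteq O$ such that:*

1. *for every valid $x$, some $\sigma$-extension has trace $\mathrm{out}(x)$ on $O$;*
2. *the trace of any $\sigma$-extension on $O$ is $P_0$, or is $\mathrm{out}(x)$ for a valid $x$;*
3. *every $\sigma$-extension lies in $A_G\cup O$ and has at most $w(G)$ members outside $O$.*

*Proof.* In both constructions below, all arguments outside $A_G\cup O$ attack themselves. So item 3 follows from conflict-freeness.

**Semi-stable and stage.** Add the outputs to $G$. Let $o$ be attacked by $\rho$ and by the members of its group outside $W_o$. The outputs behave as further gates, so Lemma 10 applies to the resulting AF $H$. Take $F=H^*$. A stable extension of $H$ with a valid choice $x$ has trace $\mathrm{out}(x)$. An extension containing $\rho$ has trace $P_0=\emptyset$.

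**Preferred.** Add the outputs to $G$, together with the following self-attacking arguments:

- $\rho^*$, which is attacked by $\rho$ and attacks all members of test pairs;
- $o^*$ for each $o\in O$, which is attacked by $\rho$ and by the members of $W_o$, and attacks $o$.

Let $E$ be preferred. By (∗), it contains a choice $x$. It contains $o$ exactly if it attacks $o^*$. The set $E\cap A_G$ is admissible in $G$, since the only new attacker of arguments of $G$ is $\rho^*\notin E$.

If $\rho\in E$, the trace of $E$ is $P_0=O$. Moreover, $E\cap A_G$ lies in some $E_{x,z}$, so $x$ is refuted.

If $\rho\notin E$, the trace is $\mathrm{out}(x)$, and $E$ contains no member of a test pair. For every test $z$, the set $(E\cap A_G)\cup z$ is then admissible in $G$ by (∗), so it lies in $E_{x,z}$. If $\rho$ belonged to $E_{x,z}$, then $E_{x,z}\cup O$ would be an admissible proper superset of $E$ in $F$. Hence $x$ is valid. This proves item 2.

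For item 1, a valid choice is admissible in $F$ and so lies in a preferred extension. By the first case, that extension omits $\rho$. ∎

### 4.2 Ratios Below Two

**Theorem 12.** *For $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$, deciding $\mathrm{fr}_\sigma(F)\ge k$ for given $F$ and $k$ is $\Sigma_4^p$-complete. Approximating $\mathrm{fr}_\sigma(F)$ within $2-\varepsilon$ is $\Sigma_4^p$-hard.*

*Proof.* Membership follows from the form $\exists X\,\forall P\,\exists E$ of Definition 2, since verifying $E$ is in coNP.

For hardness, let $\Phi=\exists a\,\forall b\,\exists c\,\forall z\;\psi(a,b,c,z)$, with all strings in $\{0,1\}^m$. Fix a rational $\delta\in(0,1/4)$ with $(2-\varepsilon)(\frac12+2\delta)<1$. Put $\eta=\delta^2$ and $\ell=\lceil1/\eta\rceil$.

**Codes.** Let $q$ be the least power of two with $q\ge m/\eta$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$ as a vector space, with the standard inner product $\langle\cdot,\cdot\rangle$. For a string $a$, let $p_a(\xi)=\xi^m+\sum_i a_i\xi^{i-1}$. Each $p_a$, and each difference of two distinct such polynomials, has at most $\eta q$ roots.

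For integers $K$ and $M$ fixed below, put

$$I=\mathbb F_q\times\mathbb F_q\times[M],\qquad T=|I|,\qquad h=K\lceil\log T\rceil,\qquad L=Th.$$

The $L$ pairs $(t,i)\in I\times[h]$ are called *positions*. For $t=(\xi,\zeta,j)$, define the label $\lambda_a(t)=p_a(\xi)$ and the bit $C_b(t,i)=\langle p_b(\xi),\zeta\rangle$. Call $b$ *close* to $v\in\{0,1\}^{I\times[h]}$ if $C_b$ and $v$ agree in at least $(\frac12+\delta)L$ positions.

**Claim 13.** *(i) For $a\ne a'$, the labelings $\lambda_a$ and $\lambda_{a'}$ agree on at most $\eta T$ indices. (ii) Each $C_b$ has at most $(1+\eta)L/2$ zeros. (iii) At most $\ell$ strings are close to any given $v$.*

**Proof of Claim.** Parts (i) and (ii) follow from the root bound, since a nonzero linear form over $\mathbb F_2$ is balanced.

For (iii), represent words by unit vectors with entries $\pm1/\sqrt L$. For $b\ne b'$, the inner product of $C_b$ and $C_{b'}$ is the fraction of $\xi$ with $p_b(\xi)=p_{b'}(\xi)$, which is at most $\eta$. If $k$ strings are close to $v$, the sum of their vectors has inner product at least $2\delta k$ with $v$. By Cauchy–Schwarz, $4\delta^2k^2\le k+\eta k^2$. So $k\le1/(3\eta)\le\ell$. ⋄

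**Construction.** For each $t\in I$, take a group $D_t$ that is a copy of $\mathbb F_q\times\{0,1\}^h$. Add two-element groups for the bits of strings $a,b_1,c_1,\dots,b_\ell,c_\ell$. A choice thus specifies these strings, a label $\alpha_t$ for each $t$, and a word $v\in\{0,1\}^{I\times[h]}$. A test specifies strings $b$ and $z$. The gate $\rho$ is true exactly if one of the following holds:

- (R1) $\alpha_t\ne\lambda_a(t)$ for some $t$;
- (R2) $b$ is close to $v$ and is not among $b_1,\dots,b_\ell$;
- (R3) $\psi(a,b_j,c_j,z)$ is false for some $j$.

A group $D_t$ carries $h$ bits of $v$ but adds only one to the weight. This keeps the freedom of the auxiliary arguments small.

**Claim 14.** *For a suitable constant $K$ and polynomially bounded $M$, such a circuit framework $G$ with $w(G)+1\le\delta L$ can be built in polynomial time.*

**Proof of Claim.** First compute all values $p_a(\xi)$ and $\langle p_b(\xi),\zeta\rangle$, compare $b$ with each $b_j$, and evaluate (R3). Together with the two-element groups and the test pairs, this has weight $B$, where $B$ is polynomial in $|\Phi|$ and independent of $K$ and $M$.

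Assume $h\le T$. For each $t$, consider the bits of $\alpha_t$ and the binary digits of the numbers of zeros and of ones in $v(t,\cdot)$. There are $O(\log T)$ of these bits, and each is a disjunction over a subset of $D_t$. Another $O(\log T)$ gates compare $\alpha_t$ with $\lambda_a(t)$.

The word $C_b(t,\cdot)$ is constant, so its number of agreements with $v(t,\cdot)$ is one of the two counts. Selecting this count and adding it to a running sum takes $O(\log T)$ gates, as does the final comparison with $(\frac12+\delta)L$.

Hence $w(G)\le B+c_0T\log T$ for an absolute constant $c_0$. Choose $K\ge2c_0/\delta$. Then choose $M$ polynomially large so that $h\le T$ and $B+1\le\delta T/2$. This gives the weight bound. Each group has at most $q(2T)^K$ members, which is polynomial. ⋄

For each position $(t,i)$ and each $\alpha\in\mathbb F_q$, introduce an output $o_{t,i,\alpha}$ with associated set $\{(\alpha,u)\in D_t\mid u_i=1\}$. Let $F$ and $P_0$ be given by Lemma 11. Put

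$$O_a=\{o_{t,i,\lambda_a(t)}\mid (t,i)\in I\times[h]\},$$

and identify its members with positions. By (R1), a valid choice with string $a$ and word $v$ outputs the subset of $O_a$ with characteristic vector $v$.

**If $\Phi$ is true,** let $a$ be a witness and let $v$ be arbitrary. List all strings close to $v$, padded arbitrarily to $b_1,\dots,b_\ell$. Pick each $c_j$ such that $\forall z\,\psi(a,b_j,c_j,z)$. With the labels $\lambda_a$, this choice is valid. So $O_a$ is independent and $\mathrm{fr}_\sigma(F)\ge L$.

**If $\Phi$ is false,** suppose that $X$ is independent and $|X|\ge(\frac12+2\delta)L$. Since $X$ lies in an extension, Lemma 11(3) and Claim 14 give $|X\cap O|\ge(\frac12+\delta)L+1$. Delete one output $o$ from $X\cap O$, and call the rest $X'$.

Every $P\subseteq X'$ is the trace on $X'$ of an extension that disagrees with $P_0$ on $o$. By Lemma 11(2), it equals $\mathrm{out}(x)\cap X'$ for a valid $x$. Taking $P=X'$ shows that $X'\subseteq O_a$ for some $a$.

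Pick $b$ such that $\forall c\,\exists z\,\neg\psi(a,b,c,z)$. Let $P$ consist of the positions of $X'$ at which $C_b$ is 1. By Claim 13(ii),

$$|P|\ge(\delta-\eta/2)L>\eta L.$$

Take a valid choice $x$ with $\mathrm{out}(x)\cap X'=P$, say with string $a'$ and word $v$. Then $P\subseteq O_a\cap O_{a'}$, so $a'=a$ by Claim 13(i). Thus $v$ agrees with $C_b$ on all of $X'$, and $b$ is close to $v$. By (R2), $b=b_j$ for some $j$. But then some $z$ refutes $x$ through (R3), a contradiction.

Hence $\mathrm{fr}_\sigma(F)<(\frac12+2\delta)L<L/(2-\varepsilon)$. ∎

### 4.3 Large Ratios

Item 1 below scales up Example 6. Item 2 uses the idea of copying an argument from [10].

**Theorem 15.** *The following approximation tasks are $\Sigma_2^p$-hard:*

1. *$\mathrm{fr}_{\mathrm{pref}}(F)$ within $(1-\varepsilon)\log n$;*
2. *$|\mathcal F_\sigma(F)|$ within $n^{1-\varepsilon}$, for $\sigma\in\{\mathrm{pref},\mathrm{semi},\mathrm{stag}\}$;*
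3. *$\mathrm{fr}_\sigma(F)$ or $\log|\sigma(F)|$ within $n^{1-\varepsilon}$, and $|\sigma(F)|$ within $2^{n^{1-\varepsilon}}$, for $\sigma\in\{\mathrm{semi},\mathrm{stag}\}$.*

*Moreover, approximating $\mathrm{fr}_{\mathrm{pref}}(F)$ or $\log|\mathrm{pref}(F)|$ within $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* Given $\Phi=\exists y\,\forall z\,\neg\varphi(y,z)$, build a circuit framework $G_0$ with two-element groups for $y$, test pairs for $z$, and $\rho$ computing $\varphi$. Let $B$ be its number of arguments. A valid choice exists exactly if $\Phi$ is true. Further groups that attack no gate have no influence on validity.

**Item 1.** For an integer constant $c$, put $t=cB$ and $h=c\lceil\log(6t)\rceil$. Add $t$ groups, each a copy of $\{0,1\}^h$. For each new group and each $i\in[h]$, add an output associated with the members whose $i$-th bit is 1. Apply Lemma 11.

The resulting AF has $n\le2(B+t2^h+th)\le6t2^h$ arguments. This is polynomial, and $\log n\le(1+1/c)h$.

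If $\Phi$ is true, all $th$ outputs are independent. Otherwise every extension has trace $P_0$ on the outputs, so no output is a facet. Lemma 11(3) then bounds the freedom by $B+t=(1+1/c)t$. The ratio between the two bounds is at least $(1+1/c)^{-2}\log n$, which exceeds $(1-\varepsilon)\log n$ for large $c$.

In the remaining constructions, $n\le2(B+2+L)$ for a parameter $L$. We choose $L$ polynomially large so that $(B+2)n^{1-\varepsilon}<L$.

**Item 2.** Add one group $\{u,u'\}$ and $L$ outputs, all associated with $\{u\}$. Apply Lemma 11. If $\Phi$ is true, all outputs are facets. Otherwise none is, and there are at most $B+2$ facets.

**Item 3.** Add $L$ pairs of mutually attacking arguments, all attacked by $\rho$, and apply Lemma 10. If $\Phi$ is true, a valid choice can be combined with any selection from the pairs. So the freedom is at least $L$. Otherwise every extension contains $\rho$ and hence lies in $G_0$. Then there are at most $2^B$ extensions. All three statements follow from (1).

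**NP-hardness.** Given a formula $\varphi$, let $G_0$ instead have groups for all its variables, with $\rho$ computing $\varphi$. Add $L$ mutually attacking pairs. Add a self-attacking argument that attacks all their members and is attacked by $\rho$.

If $\varphi$ is satisfiable, one argument from each pair gives a contested set of size $L$. Otherwise no admissible set contains $\rho$, so all admissible sets lie in $G_0$. Again (1) applies. ∎

## 5 Counting Preferred Extensions

Theorem 8 raises the question whether an NP oracle can even approximate $|\mathrm{pref}(F)|$ within a constant factor. The usual reduction for skeptical acceptance [7, 8] does not rule this out. There, an assignment $y$ without a satisfying $z$ contributes a single extension, which an approximate count cannot detect. We need such a $y$ to contribute far *more* extensions than all other assignments together.

To achieve this, we split a candidate $z$ into two shares whose XOR is $z$, and repeat this in $r$ stages. A single share is always acceptable. Both shares of a stage are acceptable together only if their XOR is a solution. Without a solution, every stage must choose between its two shares, which gives a factor $2^r$. The main difficulty is to force all stages to use the same solution, using only attacks between pairs of arguments.

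**Lemma 16.** *Let $\varphi(Y,Z)$ be a 3-CNF with $|Y|=|Z|=m\ge1$ in which every clause contains a variable of $Z$. Let $s(y)$ be the number of $z$ satisfying $\varphi(y,z)$. For $r\ge2$, one can construct in time polynomial in $|\varphi|+m+r$ an AF $F$ with*

$$|\mathrm{pref}(F)|=2^{rm}\sum_{y\in\{0,1\}^m}g(y),\qquad g(y)=\begin{cases}2^r&\text{if }s(y)=0,\\ s(y)&\text{otherwise.}\end{cases}$$

*Proof.* For each *stage* $k\in[r]$ and each $b\in\{0,1\}$, introduce a *block* of Boolean variables $U_{k,b}=\{u_{k,b,i}\mid i\in[m]\}$. We regard partial assignments to $Y$ and the blocks as sets of literals. For a clause $C$, let $C^k$ result from replacing each $z_i$ by $u_{k,0,i}\oplus u_{k,1,i}$. The following sets of literals are *forbidden*:

- (F1) a pair of complementary literals;
- (F2) an assignment to exactly the variables of some $C^k$ that falsifies $C^k$;
- (F3) an assignment of odd parity to $u_{k,0,i},u_{k,1,i},u_{l,0,i},u_{l,1,i}$, where $k\ne l$.

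A set of literals is *legal* if it has no forbidden subset. Every set in (F2) or (F3) involves both blocks of some stage.

**Construction.** A *view* is a nonempty legal set of at most three literals. Every view is an argument. Two views attack each other if their union is not legal.

To say that a view $V$ *needs* a member of a set $\mathcal W$ of views, we add a self-attacking argument that attacks $V$ and is attacked by the members of $\mathcal W$. We impose the following needs.

- (N1) For each of its literals, a view needs the corresponding singleton view.
- (N2) For each nonempty set $Q\subseteq Y\cup U_{k,b}$ with $|Q|\le3$, a singleton view over $U_{k,b}$ needs a view whose variable set is $Q$.
- (N3) For each $l\neq k$, a singleton view on $u_{k,b,i}$ needs a view whose variable set is $\{u_{k,b,i},u_{l,0,i}\}$ or $\{u_{k,b,i},u_{l,1,i}\}$.

The AF has polynomial size. Attacks between views are symmetric. So the admissible sets are exactly the conflict-free sets of views that meet all needs of their members.

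Call a legal set $\beta$ *regular* if it assigns all of $Y$, assigns each block completely or not at all, and assigns at least one block of each stage. Let $S_\beta$ be the set of all views contained in $\beta$.

**Claim 17.** *The preferred extensions are exactly the sets $S_\beta$ with $\beta$ inclusion-maximal regular.*

**Proof of Claim.** For regular $\beta$, the set $S_\beta$ is conflict-free and meets (N1)–(N3), so it is admissible. Also, $S_\beta\subseteq S_{\beta'}$ holds exactly if $\beta\subseteq\beta'$. It remains to show that every admissible set $S$ lies in some $S_\beta$ with $\beta$ regular.

Let $\beta$ be the union of the views in $S$. By (N1), each literal of $\beta$ occurs in $S$ as a singleton. Thus $\beta$ contains no complementary pair. If $\beta$ mentions only $Y$, extend it to all of $Y$ and to one block per stage. The result is regular.

Otherwise, we show that $\beta$ itself is regular. By (N2), it assigns all of $Y$ and all of each block that it mentions. By (N3), it mentions every stage. We must exclude (F2) and (F3).

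Suppose that $\beta$ contains a set of type (F2) for stage $k$. Split this set into its part over $Y\cup U_{k,0}$ and its part over $U_{k,1}$. Each part has between one and three literals. By (N2), $S$ contains a view on the variables of each part. Since $\beta$ is consistent, these views are the two parts themselves. They attack each other, a contradiction.

Suppose that $\beta$ contains a set of type (F3). Consider the bipartite graph with sides $\{u_{k,0,i},u_{k,1,i}\}$ and $\{u_{l,0,i},u_{l,1,i}\}$, in which two variables are adjacent if they form the variable set of a view in $S$. By (N3), no vertex is isolated. A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching. The two views of this matching have the forbidden set as their union. So they attack each other, again a contradiction. ⋄

**Counting.** Fix the assignment $y$ to $Y$. Call a stage *doubled* if both its blocks are assigned, and call their XOR its *difference*. For an assignment to whole blocks, legality means that all doubled stages have the same difference $z$ and that this difference satisfies $\varphi(y,z)$.

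If $s(y)=0$, no stage can be doubled. Every regular set picks one block per stage with arbitrary values, and is maximal. There are $2^r2^{rm}$ such sets.

If $s(y)>0$, every regular set extends to one in which all stages are doubled. To see this, fill in the missing blocks using the common difference, or using any solution if no stage is doubled. A maximal regular set is therefore specified uniquely by a solution $z$ and by arbitrary values for $U_{1,0},\dots,U_{r,0}$. There are $s(y)2^{rm}$ such sets. ∎

**Theorem 18.** *Approximating $|\mathrm{pref}(F)|$ within $2^{n^{1-\varepsilon}}$ is $\Sigma_2^p$-hard.*

*Proof.* We reduce from $\Phi=\exists y\,\forall z\,\neg\varphi(y,z)$ with $\varphi$ in 3-CNF. Replace each clause $l_1\vee l_2\vee l_3$ by $(l_1\vee l_2\vee z')\wedge(\neg z'\vee l_3)$, with a fresh variable $z'$ in $Z$. Add unused variables until $|Y|=|Z|=m$. Neither step changes the truth of $\Phi$.

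Apply Lemma 16 with $r=2m+2$, and put $M=2^{rm+2m}$. If $\Phi$ is true, some $y$ has $s(y)=0$, so there are at least $4M$ preferred extensions. Otherwise $g(y)\le2^m$ for every $y$, so there are at most $M$.

Let this AF have $n_0$ arguments, and take the disjoint union of $t=n_0^{\lceil1/\varepsilon\rceil}$ copies. Numbers of preferred extensions multiply, so the union has at least $4^tM^t$ or at most $M^t$ of them. It has $n=tn_0$ arguments, and $n^{1-\varepsilon}\le t^{1-\varepsilon}n_0\le t$. Hence the gap $4^t$ exceeds $2^{n^{1-\varepsilon}}$. ∎

## 6 Conclusion

We asked how many facets of a framework can be decided independently. Under preferred, semi-stable and stage semantics, the exact problem is $\Sigma_4^p$-complete. Approximation separates these semantics unless PH collapses. Under preferred semantics, a randomized algorithm with a SAT oracle finds an independent set within a polylogarithmic ratio of the optimum and estimates the logarithm of the number of extensions. Under the other two semantics this is $\Sigma_2^p$-hard, as is estimating the number of facets under all three.

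Two questions remain open. First, unless PH collapses, the best ratio for preferred freedom with an NP oracle lies between $(1-\varepsilon)\log n$ and $2\log^2(n+1)$, and we have not closed this gap. Second, Theorem 18 concerns an additive error of $n^{1-\varepsilon}$ in $\log|\mathrm{pref}(F)|$. It does not exclude approximating that logarithm within a constant ratio using an NP oracle.
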